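# Minimum range approach to blind partial simultaneous separation from a finite sample: Discriminacy and uniqueness properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vrins and Pham proved that the minimum range contrast for extracting $P\le K$ bounded sources has no mixing local maximum. Their theorem concerns the true range, whereas an algorithm only sees the range of a sample. This paper establishes discriminacy for the sample criterion itself. When the source densities have power-law edges, all its local maxima are nearly separating, except on an event of polynomially small probability. With probability tending to one, there is exactly one local maximum for each ordered choice of $P$ sources. For $P=K$, every local maximum is then global, even for dependent sources. An example shows that the edge condition cannot simply be dropped. Finally, a blind random tilt of the criterion is shown to restore discriminacy for arbitrary bounded independent sources.

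*Keywords:* Blind partial source separation; Bounded component analysis; Sample range; Local maxima; Discriminant contrast function

## 1. Introduction

In blind source separation one observes $X=AS$, where $S$ collects $K\ge2$ unknown sources and $A$ is an unknown invertible matrix. To extract $P\le K$ sources, one seeks a $P\times K$ matrix $B$ such that $W=BA$ is *non-mixing*, meaning that its rows are non-zero multiples of distinct coordinate vectors. Write $b^i$ for the rows of $B$, $R$ for the range and $\Sigma_X$ for the covariance of $X$. The main theorem of Vrins and Pham [13] states that, for bounded independent sources, the local maximum points of

$$C(B)=\tfrac12\log\det(B\Sigma_XB^{\mathrm T})-\sum_{i=1}^P\log R(b^i\cdot X)$$

are exactly those with $BA$ non-mixing. The contrast is then called *discriminant*.

Given observations $x^1,\dots,x^N$, the function that is actually maximized is

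$$\hat C(B)=\tfrac12\log\det(B\hat\Sigma_XB^{\mathrm T})-\sum_{i=1}^P\log\hat R(b^i),\qquad \hat R(b)=\max_n b\cdot x^n-\min_n b\cdot x^n, \tag{1}$$

where $\hat\Sigma_X$ is the sample covariance. Discriminacy does not pass from $C$ to $\hat C$ by continuity. The sample range is piecewise linear, and an arbitrarily small kink near a mixing saddle point of $C$ can create a strict local maximum.

This paper carries the theorem of [13] over to $\hat C$. After a description of the local maxima (Section 3), we prove that mixing ones are improbable and count the others exactly (Section 4). We then show that some independent sources produce mixing maxima with probability bounded away from zero, and we give a remedy valid for all the sources allowed in [13] (Section 5).

## 2. Known discriminacy results

The range contrast goes back to Pham [9]. Discriminacy was proved for deflation in [12] and for partial simultaneous extraction in [13], where the analysis is explicitly confined to the true range.

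Bounded component analysis [4] allows dependent sources. In that setting Inan, Erdogan and Cruces [6] showed that stationary points are either perfect separators or saddle points. To my knowledge this is the closest earlier result. Its framework requires the source values to include the vertices of their bounding box, so that the range is known without error. A sample from a law with a density almost surely violates this requirement. The weaker scattering conditions of [5,11] identify the *global* optimum only.

General results on empirical criteria do not settle the question. Mei, Bai and Montanari [8] match empirical and population critical points together with their types, but they need smoothness. Davis and Drusvyatskiy [2] locate the stationary points of non-smooth empirical risks without separating saddles from optima. Wang, Díaz and Jiang [14] recently showed that benign population landscapes need not transfer to non-smooth empirical risks.

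Several ingredients below have precedents. Lemma 1 is akin to the fact that a minimal enclosing parallelogram can be chosen flush with the convex hull [10], and to the dichotomy between flat and sharp minima of piecewise multilinear functions [7]. Confining the extreme sample points to a set of small probability is a standard device for random polytopes [1]. Linear tilts are a standard way of making an optimization problem generic [3].

## 3. The sample range criterion and its local maxima

All proofs are given in the Appendix. Superscripts label vectors and subscripts denote coordinates. The $e^j$ are the coordinate vectors.

Shifts do not affect (1) and scales can be absorbed in $A$. We may thus assume that the support of each source has endpoints $0$ and $1$. Let $s^n=A^{-1}x^n$, and let $\Sigma$ and $\hat\Sigma$ be the true and sample covariances of the sources. Put

$$Z=\operatorname{conv}\{s^n-s^{n'}:\ n,n'\le N\},\qquad r(w)=\max_{z\in Z}w\cdot z .$$

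We regard $\hat C$ as a function of the full-row-rank matrix $W=BA$, with rows $w^i$:

$$\hat C(W)=\tfrac12\log\det(W\hat\Sigma W^{\mathrm T})-\sum_i\log r(w^i).$$

This function is unchanged when rows are permuted or multiplied by non-zero numbers. We call $W$ *normalized* if $\|w^i\|_1=1$ for all $i$. Let $\mathcal E$ be the finite set of normalized non-mixing matrices. For $E\in\mathcal E$ with rows $E^i$, the separation error is

$$d(W,E)=\max_i\big\|\,w^i/\|w^i\|_1-E^i\big\|_1 .$$

The *contact points* of $w\ne0$ are the sample points at which $w\cdot s^n$ is largest or smallest. The face of $Z$ on which $w\cdot z=r(w)$ is the convex hull of the differences between a maximizer and a minimizer.

For positive definite $\Gamma$, the gradient of $\frac12\log\det(W\Gamma W^{\mathrm T})$ is

$$V(W,\Gamma)=(W\Gamma W^{\mathrm T})^{-1}W\Gamma .$$

Its rows $v^i$ satisfy $v^i\cdot w^i=1$ and $v^i\cdot w^k=0$ for $k\ne i$.

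**Lemma 1.** *Let $\Gamma$ be positive definite, let $Z_1,\dots,Z_P$ be polytopes with $0$ in their interior, and put $r_i(w)=\max_{z\in Z_i}w\cdot z$. Let $W$ be a local maximum point of*

$$\tfrac12\log\det(W\Gamma W^{\mathrm T})-\sum_i\log r_i(w^i),$$

*and let $F_i$ be the face of $Z_i$ on which $w^i\cdot z=r_i(w^i)$.*

*(a) The vector $g^i=r_i(w^i)v^i$ belongs to $F_i$.*

*(b) Let $I$ be the set of indices $i$ for which $F_i$ is not a facet. If $I\neq\emptyset$, then for some $i\in I$ the linear span of $F_i$ contains every vector orthogonal to all the rows $w^k$, $k\notin I$.*

**Remark 1.** The lemma contains the absence of mixing maxima proved in [13], for any positive definite covariance. Take $Z_i=[-1,1]^K$, whose facet normals are the $\pm e^j$, and suppose that $I\ne\emptyset$. The row $w^i$ given by (b) has at least two non-zero entries. As $W$ has full rank, some $j$ in its support has $e^j$ orthogonal to all $w^k$, $k\notin I$. Hence $e^j\in\operatorname{span}F_i$. This is impossible, because the coordinates of any vector of that span have equal moduli on the support of $w^i$.

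## 4. Discriminacy property of the sample criterion

In this section the $s^n$ are independent copies of $S$. We use the following assumptions.

**(A1)** There are probability densities $f_1,\dots,f_K$ on $[0,1]$ and a constant $\kappa$ such that $S$ has a density between $\kappa^{-1}\prod_jf_j$ and $\kappa\prod_jf_j$. For some $\alpha_j,\beta_j>0$, the ratios $f_j(y)/y^{\alpha_j-1}$ and $f_j(1-y)/y^{\beta_j-1}$ stay between two positive constants for all small $y>0$.

**(A2)** Either $P=K$, or the sources are uncorrelated.

Nothing is required of $f_j$ away from the endpoints. Independent uniform, triangular, truncated Gaussian, arcsine and beta sources qualify, in any combination. For $P=K$, so does every joint density bounded above and away from zero on the cube.

Let $a$ and $\bar a$ be the smallest and largest of the $2K$ exponents. Let $\nu$ be the law with density $\prod_jf_j$, and put

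$$\phi(x)=\prod_jx_j^{\alpha_j}(1-x_j)^{\beta_j},\qquad x\in[0,1]^K .$$

The letter $c$ denotes positive constants that do not depend on $N$ and may change from line to line. In the lemmas and proofs, $N$ is large.

A normalized full-rank $W$ is called *$\epsilon$-stationary* if all entries of $V(W,\Sigma)$ have modulus at most $1+\epsilon$. This notion does not involve the sample.

**Lemma 2.** *Assume (A1). For suitable constants $c_1,c_2,c_3$, put*

$$\ell=c_1\frac{\log N}N,\qquad t=c_2\Big(\frac{\log N}N\Big)^{1/\max(K\bar a,2)},\qquad \rho=4^K\ell^{1/\bar a}.$$

*The following statements hold on an event $\Omega$ of probability at least $1-ct^a\log^KN$.*

*(a) We have $\|\hat\Sigma-\Sigma\|\le t$ and $(1-t)\|w\|_1\le r(w)\le\|w\|_1$ for all $w$. Moreover,*

$$r(e^j+u)\ge1-2\rho+\tfrac12\|u\|_1\quad\text{whenever }u_j=0. \tag{2}$$

*(b) All contact points lie in the set $\Phi=\{\phi\le K^{K\bar a}\ell\}$, and $\nu(\Phi)\le c\log^KN/N$.*

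*(c) Every normalized local maximum point of $\hat C$ is $c_3t$-stationary. No two of its rows have a common contact point, and each row is normal to a facet of $Z$.*

By (c), each row of a local maximum point is determined by its own small group of sample points. Moving one group therefore changes a single row. The next lemma shows that stationarity leaves very little room for such a change.

**Lemma 3.** *Fix $\delta\in(0,1/2)$ and let $\epsilon\le1$. Let $W,W'$ be $\epsilon$-stationary and equal except in row $i$, where they are*

$$(1-\tau)p+\tau e^j\quad\text{and}\quad(1-\tau')p+\tau'e^j ,$$

*with $p_j=0$, $\|p\|_1=1$ and $\tau,\tau'\in[\delta,1-\delta]$. Then $|\tau-\tau'|\le c\epsilon$, where $c$ depends only on $\Sigma$ and $\delta$.*

On the other hand, pushing the contact points of row $i$ towards the endpoints of coordinate $j$ can change $\tau$ by a constant amount, while changing their density only by a bounded factor. Stationarity at a mixing point thus requires a coincidence.

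**Lemma 4.** *Assume (A1) and fix $\delta\in(0,1/2)$. The probability that $\Omega$ occurs and that $\hat C$ has a normalized local maximum point with some $|W_{ij}|\in[\delta,1-\delta]$ is at most $ct(\log N)^{2K^2P}$.*

A local analysis near $\mathcal E$ now gives the main result.

**Theorem 1** (Discriminacy of $\hat C$). *Assume (A1) and (A2), and let $0<\gamma<\min(a,1)/\max(K\bar a,2)$. There is a constant $c$ such that the following holds with probability at least $1-cN^{-\gamma}$. Every local maximum point $W$ of $\hat C$, strict or not, satisfies*

$$d(W,E)\le c\Big(\frac{\log N}{N}\Big)^{1/\bar a} \tag{3}$$

*for some $E\in\mathcal E$. Conversely, for every $E\in\mathcal E$ some local maximum point satisfies (3).*

For uniform sources, all local maxima thus have error $O(\log N/N)$, with probability at least $1-N^{-1/K+o(1)}$. Theorem 1 still allows a cluster of local maxima around each $E$. The next result excludes this.

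**Theorem 2** (Exact number of local maxima). *Assume (A1) and (A2). With probability tending to one, $\hat C$ has exactly $K!/(K-P)!$ local maximum points up to row scaling, one for each ordered choice of $P$ distinct sources. A row that extracts source $j$ has error $O(N^{-1/\min(\alpha_j,\beta_j)})$ in probability. If $P=K$, then with probability tending to one every local maximum of $\hat C$ is global.*

For $P=K$, the quantity $\exp(-\hat C)$ is proportional to the volume of the smallest parallelotope that encloses the data and has facet normals $b^i$. So, with probability tending to one, the sample has a single enclosing parallelotope of locally minimal volume.

## 5. Discriminacy for arbitrary bounded sources

Boundedness and independence, which suffice in [13], are not enough for Theorem 1. Furthermore, the failure probability is not exponentially small, even for uniform sources.

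**Proposition 1** (Mixing maxima of $\hat C$). *Let $P=K=2$, with independent sources and independent observations. For a suitable constant $c$, let $\pi_N$ be the probability that $\hat C$ has a local maximum point, strict up to row scaling, whose rows are within $cN^{-1/2}$ of $(1,1)$ and $(1,-1)$.*

*(a) If the sources are uniform, then $\liminf N\pi_N>0$.*

*(b) Suppose that each source spreads mass $2^{-k}$ uniformly over $[2^{-k},2^{-k}+8^{-k}]$, and the same mass over its mirror image about $1/2$, for every $k\ge2$. Then $\liminf\pi_N>0$.*

The law in (b) has a density, and its mass within distance $y$ of an endpoint is of order $y$, as for the uniform law. Hence (A1) cannot be replaced by the corresponding condition on distribution functions.

The regularity that such sources lack can be supplied by the user. Draw $\xi^1,\dots,\xi^P$ independently and uniformly in $\frac12\operatorname{conv}\{x^n-x^{n'}\}$, which requires only the observations, and define

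$$\hat C_\xi(B)=\tfrac12\log\det(B\hat\Sigma_XB^{\mathrm T})-\sum_{i=1}^P\log\big(\hat R(b^i)+b^i\cdot\xi^i\big).$$

**Theorem 3** (Discriminacy of the tilted criterion). *Consider any finite data set such that $|r(w)-\|w\|_1|\le\varepsilon\|w\|_1$ for all $w$, where $\varepsilon\le1/4$. Let $0<\delta<1/10$. With probability at least $1-c_K\varepsilon/\delta$ over the tilt, every local maximum point $B$ of $\hat C_\xi$ satisfies $d(BA,E)\le\delta$ for some $E\in\mathcal E$. The constant $c_K$ depends only on $K$.*

No statistical model is assumed, so small bounded noise is allowed. Suppose that the support of $S$ contains the corners of the cube, as it does for all bounded independent sources. For independent or stationary ergodic observations, one can then take $\varepsilon\to0$ almost surely. With $\delta=\sqrt\varepsilon$, both the error and the failure probability vanish.

## 6. Conclusion

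The discriminacy theorem of [13] has been extended from the true range to the criterion computed from data. For sources with power-law edges, the local maxima of the sample criterion correspond one-to-one to the separating solutions, with probability tending to one. For general bounded independent sources this can fail, but a random tilt removes the mixing maxima.

The results are for fixed $K$, and the exponent $\gamma$ is not claimed to be optimal. They describe the criterion and do not bound the running time of any algorithm.

## Appendix

The following observation is used twice.

**(F)** If differences $s^n-s^{n'}$ are linearly independent, their index pairs form a forest, since a cycle would give a linear relation. For a fixed forest, the linear map from points to edge differences is onto. So if the points have a joint density, the differences have one too.

**Proof of Lemma 1.** (a) For any $u$ and $\eta>0$ we have $r_i(w^i+\eta u)\le r_i(w^i)+\eta r_i(u)$. Letting $\eta\downarrow0$, local maximality gives $g^i\cdot u\le r_i(u)$. Hence $g^i\in Z_i$. Since $g^i\cdot w^i=r_i(w^i)$, it lies in $F_i$.

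(b) Let $L_i=(\operatorname{span}F_i)^\perp$. The face $F_i$ lies in a hyperplane missing the origin, so $L_i\ne\{0\}$ exactly when $i\in I$. For small $u^i\in L_i$ we have $r_i(w^i+u^i)=r_i(w^i)$. Let $U$ have rows $u^i\in L_i$, and put

$$\omega(U)=(w^1+u^1)\wedge\dots\wedge(w^P+u^P).$$

For the Euclidean norm induced by $\Gamma$, we have $\|\omega(U)\|^2=\det((W+U)\Gamma(W+U)^{\mathrm T})$. Thus $\|\omega(U)\|\le\|\omega(0)\|$ for small $U$.

Now $\omega(0)$ is the average of the $2^P$ vectors $\omega(\pm u^1,\dots,\pm u^P)$. By strict convexity of the squared norm, they all equal $\omega(0)$. Being a polynomial, $\omega$ is therefore constant on $\prod_iL_i$.

Varying one row at a time shows that each $L_i$ lies in the row space of $W$. Draw an arrow $i\to k$ if some element of $L_i$ has a non-zero coefficient on $w^k$. Choose $u^i\in L_i$ for which all these coefficients are non-zero, and write $U=HW$. Constancy of $\omega$ gives $\det(\mathrm{Id}+\Lambda H)=1$ for every diagonal $\Lambda$. So all non-empty principal minors of $H$ vanish.

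A shortest directed cycle has no further arrows among its vertices, so it would give a non-zero principal minor. The graph is therefore acyclic, and some $i\in I$ has no arrow into $I$. For this index $L_i\subset\operatorname{span}\{w^k:k\notin I\}$. Taking orthogonal complements gives (b). $\square$

**Proof of Lemma 2.** *The event.* Under $\nu$ the factors of $\phi$ are independent, and each is at most $y$ with probability at most $cy$. Comparison with a product of uniform variables gives

$$\nu(\phi\le y)\le cy\log^{K-1}(1/y),\qquad 0<y\le1/2. \tag{4}$$

This yields the bound on $\nu(\Phi)$.

For a corner $q\in\{0,1\}^K$, put $a_l=\alpha_l$ if $q_l=0$ and $a_l=\beta_l$ otherwise. For $y\in(0,1]^K$, the *corner box* $\{x\in[0,1]^K:|x_l-q_l|<y_l\text{ for all }l\}$ has probability at least $c^{-1}\prod_ly_l^{a_l}$. Put $\ell'=K^{K\bar a}\ell$ and consider three requirements:

1. Every corner box with $\prod_ly_l^{a_l}\ge\ell$ contains a sample point.
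2. $\|\hat\Sigma-\Sigma\|\le t$.
3. $\phi(s^n)\ge(8Kt)^a\ell'$ for all $n$.

For the first, round each $y_l$ down to a power of two. This leaves $O(\log^KN)$ boxes, each empty with probability at most $e^{-N\ell/c}\le N^{-2}$ if $c_1$ is large. The second fails with probability $O(1/N)$ if $c_2$ is large, by Hoeffding's inequality. The third fails with probability at most $ct^a\log^KN$ by (4), and this bound dominates the other two. Let $\Omega$ be the event that all three hold, less a null set specified below.

*Parts (a) and (b).* Take the corner maximizing $(e^j+u)\cdot x$ and the opposite corner. At each, the box with $y_j=\rho$ and all other sides $1/4$ contains a sample point. The difference of these two points gives (2).

Next let $\|w\|_1=1$, and let $x$ be a sample point maximizing $w\cdot s^n$. Let $q$ be the corner with $q_l=1$ exactly when $w_l>0$. With the convention $h/0=\infty$, put

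$$D_l=|x_l-q_l|,\qquad h=\sum_l|w_l|D_l\in(0,1],\qquad y_l=\min\Big(1,\frac h{K|w_l|}\Big).$$

Every point $x'$ of this corner box has $w\cdot x'>w\cdot x$. So the box contains no sample point, and $\prod_ly_l^{a_l}<\ell$. Since $y_l\ge h/K$, we obtain $h\le K\ell^{1/(K\bar a)}\le t/2$ if $c_2$ is large. Applied to $w$ and $-w$, this gives $r(w)\ge1-t$. The bound $r(w)\le1$ is clear.

We also have $D_l\le Ky_l$, and therefore

$$\phi(x)\le\prod_lD_l^{a_l}(1-D_l)^a\le\ell'\prod_l\Big(\frac{D_l(1-D_l)}{Ky_l}\Big)^a .$$

Each factor of the last product is at most one, which proves (b). Comparing with requirement 3, we also get

$$x_l(1-x_l)\ge8Kt\,\min(1,h/|w_l|)\quad\text{for every }l. \tag{5}$$

*Stationarity.* Let $W$ be a normalized local maximum point. By Lemma 1(a), $g^i\in Z\subset[-1,1]^K$. The entries of $V(W,\hat\Sigma)$ thus have modulus at most $1/(1-t)\le2$.

The normalized matrices $W$ such that $VW^{\mathrm T}=\mathrm{Id}$ for some $V$ with entries in $[-2,2]$ form a compact set of full-rank matrices. The map $V(W,\Gamma)$ is Lipschitz for $W$ in this set and $\Gamma$ near $\Sigma$. Hence $W$ is $c_3t$-stationary.

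*No common contact point.* Suppose that two rows share a contact point $x$. After changing signs, $x$ is a maximizer for both. Call the rows $w$ and $w'$, with associated quantities $D,h$ and $D',h'$, labelled so that $h\ge h'$. Lemma 1(a) provides $g\in[-1,1]^K$ with $g\cdot w\ge1-t$ and $g\cdot w'=0$.

Let $J=\{l:|w'_l|\ge1/(4K)\}$, so that $\sum_{l\in J}|w'_l|\ge3/4$. For $l\in J$,

$$x_l(1-x_l)\le D'_l\le4Kh'\le2Kt .$$

The minimum in (5) must then be $h/|w_l|$, and (5) gives $|w_l|\ge2th/h'\ge2t$. It follows that $D_l\le h/|w_l|\le1/4$. Since also $D'_l<1/2$, the two corners agree in coordinate $l$. So $w_l$ and $w'_l$ have the same sign.

From $g\cdot w\ge1-t$ we get $|w_l|(1-g_l\operatorname{sign}w_l)\le t$. Hence $g_l\operatorname{sign}w'_l\ge1/2$ on $J$, and $g\cdot w'\ge3/8-1/4>0$. This is a contradiction.

*Facets.* Suppose that $I\ne\emptyset$ in Lemma 1(b), and let $i$ be the index it provides. Each row $w^k$, $k\notin I$, is determined by $K$ linearly independent differences of its contact points. There are fewer than $K$ such rows. We can thus choose $y\ne0$ orthogonal to all of them, as a measurable function of those points.

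By Lemma 1(b), $y$ lies in the span of at most $K-1$ linearly independent differences of contact points of $w^i$. These points are distinct from those defining $y$. For each fixed choice of indices, the differences are independent of $y$ and have a joint density by (F). Their span therefore contains $y$ with probability zero. We remove these finitely many null events from $\Omega$. $\square$

**Proof of Lemma 3.** Write $V=V(W,\Sigma)$. For each $k$, the numbers $(1+\epsilon)|W_{kl}|-W_{kl}V_{kl}$ are non-negative, and their sum over $l$ is $\epsilon$. Hence

$$\sum_l\big|\,|W_{kl}|-W_{kl}V_{kl}\big|\le2\epsilon, \tag{6}$$

and likewise for $W'$.

Put $u=e^j-p$ and $\Delta=|\tau-\tau'|$. On the support of $w^i$, the ratio $u_l/W_{il}$ equals $1/\tau$ for $l=j$ and $-1/(1-\tau)$ otherwise. Thus $\sum_l|W_{il}|u_l/W_{il}=0$, and (6) gives $|v^i\cdot u|\le2\epsilon/\delta$.

Use the inner product $\langle y,y'\rangle=y\Sigma y'^{\mathrm T}$, with norm $|\cdot|$. Let $\tilde w,\tilde w',\tilde u$ be the projections of the two $i$th rows and of $u$ onto the orthogonal complement of the other rows. The norms $|\tilde w|$ and $|\tilde w'|$ are bounded above. They are also bounded below, because $v^i\cdot\tilde w=1$ and $\|v^i\|_\infty\le2$, and similarly for $W'$.

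As a function of row $i$, $\det(W\Sigma W^{\mathrm T})$ is proportional to $|\tilde w|^2$. So $v^i\cdot u=\langle\tilde w,\tilde u\rangle/|\tilde w|^2$. Therefore $\langle\tilde w,\tilde u\rangle$ and $\langle\tilde w',\tilde u\rangle$ are both $O(\epsilon)$. Since $\tilde w'-\tilde w=(\tau'-\tau)\tilde u$, subtraction gives

$$\Delta|\tilde u|^2\le c\epsilon. \tag{7}$$

The matrix $W^{\mathrm T}V$ depends only on the row space of $W$. Computing it in an orthonormal basis shows that it equals $\tilde w^{\mathrm T}\tilde w\,\Sigma/|\tilde w|^2$ plus a matrix determined by the other rows. Its $(j,j)$ entry thus changes by at most $c\Delta|\tilde u|$ from $W$ to $W'$.

By (6), that entry is within $2P\epsilon$ of $\sum_k|W_{kj}|$, which changes by exactly $\Delta$. Consequently

$$\Delta\le4P\epsilon+c\Delta|\tilde u|\le4P\epsilon+\tfrac12\Delta+\tfrac12c^2\Delta|\tilde u|^2,$$

and (7) completes the proof. $\square$

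**Proof of Lemma 4.** A *pattern* consists of:

- an integer $m\le2KP$;
- a partition of $\{1,\dots,m\}$ into sets $I_k^+,I_k^-$, for $k\le P$;
- for each $k$, a list of $K$ pairs in $I_k^+\times I_k^-$ that uses every element of these two sets.

The number of patterns does not depend on $N$.

Given a pattern, a tuple $\mathbf x$ of $m$ points of the cube yields $K$ differences for each $k$. If each of these $P$ families is linearly independent, define $W(\mathbf x)$ as follows. Its row $k$ is the unique normalized vector that has the same positive scalar product with all differences of family $k$.

Fix a pattern and indices $i,j$. Let $\mathcal B$ be the set of $\mathbf x\in\Phi^m$ such that:

- $W(\mathbf x)$ is defined and $c_3t$-stationary;
- $W_{ij}(\mathbf x)\in[\delta,1-\delta]$;
- the common scalar product for row $i$ is at least $1-t$.

Row signs are free. So by Lemma 2, the event to be bounded implies that some ordered tuple of distinct sample points belongs to one of these sets $\mathcal B$.

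For $\lambda\in[1/2,1]$, let $\Psi_\lambda$ act on coordinate $j$ of the points of row $i$, by $x_j\mapsto1-\lambda(1-x_j)$ on $I_i^+$ and by $x_j\mapsto\lambda x_j$ on $I_i^-$. All other coordinates are left unchanged.

If $\mathbf x\in\mathcal B$, every difference $z$ of family $i$ satisfies $W_{ij}(1-z_j)\le t$. Thus each moved coordinate is within $t/\delta$ of the endpoint towards which it moves. For large $N$, the move does not increase $\phi$, and by (A1) it changes the density of $\nu^{\otimes m}$ by a bounded factor. Its Jacobian is at least $2^{-m}$. Hence

$$\Psi_\lambda\mathcal B\subset\Phi^m,\qquad \nu^{\otimes m}(\mathcal B)\le c\,\nu^{\otimes m}(\Psi_\lambda\mathcal B). \tag{8}$$

Suppose that $\Psi_\lambda\mathbf x=\Psi_{\lambda'}\mathbf x'$ with $\mathbf x,\mathbf x'\in\mathcal B$, and put $\theta=\lambda'/\lambda\in[1/2,2]$. The matrices $W(\mathbf x)$ and $W(\mathbf x')$ agree outside row $i$. Corresponding differences $z,z'$ of family $i$ agree outside coordinate $j$, and $\theta(1-z'_j)=1-z_j$.

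Let $w$ be row $i$ of $W(\mathbf x)$ and let $\tau=w_j$. Let $w^*$ be $w$ with its $j$th entry multiplied by $\theta$. Then

$$w^*\cdot z'=w\cdot z+(\theta-1)\tau .$$

This number is positive and is the same for all $K$ differences. So row $i$ of $W(\mathbf x')$ is $w^*/\|w^*\|_1$, and its $j$th entry $\tau'$ satisfies

$$\frac{\tau'}{1-\tau'}=\theta\,\frac{\tau}{1-\tau}.$$

Lemma 3 gives $|\tau-\tau'|\le ct$, and hence $|\lambda-\lambda'|\le ct$.

A given tuple therefore belongs to $\Psi_\lambda\mathcal B$ only for $\lambda$ in a set of diameter at most $ct$. By (8) and Fubini's theorem,

$$\nu^{\otimes m}(\mathcal B)\le c\int_{1/2}^1\nu^{\otimes m}(\Psi_\lambda\mathcal B)\,d\lambda\le ct\,\nu(\Phi)^m\le ct\Big(\frac{\log^KN}N\Big)^m .$$

There are at most $N^m$ ordered tuples of distinct sample points, each with law at most $\kappa^m\nu^{\otimes m}$. A union bound over tuples, patterns and $(i,j)$ finishes the proof. $\square$

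**Proof of Theorem 1.** By (A2), $V(E,\Sigma)=E$ for every $E\in\mathcal E$. We can thus fix $\delta<\min(1/8,1/K)$ with the following property, valid on $\Omega$ for large $N$. Whenever the rows of $W$ are within $\ell_1$-distance $2\delta$ of those of $E$, the matrix $W$ has full rank and the entries of $V(W,\hat\Sigma)-E$ have modulus at most $1/8$.

We work on $\Omega$, outside the event of Lemma 4. The excluded probability is at most $cN^{-\gamma}$.

Let $W$ be a normalized local maximum point. Each row has an entry of modulus at least $1/K>\delta$, and hence greater than $1-\delta$. So each row is within $2\delta$ of some $\pm e^j$. If rows $i\ne k$ shared the same $j$, then for a suitable sign $1=v^i\cdot(w^i\pm w^k)\le8\delta<1$. Thus $d(W,E)\le2\delta$ for some $E\in\mathcal E$.

Rescale a row as $e^j+u$ with $u_j=0$. Its vector $g$ from Lemma 1 has $g_j\le1$ and $|g_l|\le1/8$ for $l\ne j$. Therefore

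$$r(e^j+u)=g\cdot(e^j+u)\le1+\|u\|_1/8 .$$

Together with (2), this gives $\|u\|_1\le6\rho$. So $d(W,E)\le12\rho$, which is (3).

Conversely, fix $E$. Consider the compact set of matrices $E+U$, where $U$ vanishes at the non-zero positions of $E$ and all $\|u^i\|_1\le\delta$. The bound on the gradient, inequality (2) and $r(E^i)\le1$ give

$$\begin{aligned}\hat C(E+U)-\hat C(E)&\le\sum_i\Big[\tfrac18\|u^i\|_1-\log\big(1-2\rho+\tfrac12\|u^i\|_1\big)\Big]\\&\le-P\log(1-2\rho)-\tfrac18\sum_i\|u^i\|_1 .\end{aligned}$$

For large $N$ this is negative as soon as some $\|u^i\|_1=\delta$. The maximum over the set is thus attained in its relative interior. By scale invariance it is a local maximum point of $\hat C$. It satisfies (3) for this $E$ by the previous paragraph. $\square$

**Proof of Theorem 2.** We work on the event used for Theorem 1, and may restrict attention to matrices $E$ with non-negative entries. Fix $j$, and let a bar over a vector denote deletion of coordinate $j$.

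Consider any row $w=e^j+u$, with $u_j=0$, that extracts source $j$ at a local maximum point. Let $g$ be its vector from Lemma 1. By (3), Lemma 2(a) and $V(E,\Sigma)=E$, we have $\|\bar g\|_\infty\le\epsilon_N$ for a deterministic sequence $\epsilon_N\to0$. Since $g\in Z$,

$$r(w)=g\cdot w\le r(e^j)+\epsilon_N\|u\|_1. \tag{9}$$

Given all the $j$th coordinates, the $\bar s^n$ are independent, with densities at most $\kappa^2\prod_{l\ne j}f_l$.

*Only boundedly many points matter.* Fix $\eta>0$. Choose $\zeta>0$ so that, with probability at least $1-\eta$, the two sample points with extreme $j$th coordinate have all their other coordinates in $[2\zeta,1-2\zeta]$. Then choose $M$ so that, with probability at least $1-\eta$, every corner box with $y_j=MN^{-1/a_j}$ and all other sides $\zeta$ contains a sample point. Both $\zeta$ and $M$ are independent of $N$.

Let $x$ be such a point at a corner maximizing $w$. Pairing it with the sample point of smallest $j$th coordinate gives

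$$r(w)\ge r(e^j)-MN^{-1/\beta_j}+\zeta\|u\|_1 .$$

The same holds with $\alpha_j$, by exchanging the two endpoints. With (9), for large $N$,

$$\|u\|_1\le(2M/\zeta)\,N^{-1/\min(\alpha_j,\beta_j)}.$$

This proves the stated rate.

Put $M'=M+2M/\zeta$. A maximizing contact point $x'$ has $x'_j\ge x_j-\|u\|_1\ge1-M'N^{-1/\beta_j}$. Similarly, a minimizing one has $x'_j\le M'N^{-1/\alpha_j}$. The expected number of sample points in these two slabs is bounded. So, with probability at least $1-\eta$, they contain at most $M''$ points, where $M''$ is independent of $N$.

*Uniqueness.* Suppose that two normalized local maximum points near the same $E$ differ in a row that extracts source $j$. By Lemma 2(c), these two rows are outer normals of distinct facets $F,F'$ of $Z$. Let $g\in F$ and $g'\in F'$ be their vectors from Lemma 1.

Both normals have a positive $j$th entry. So every point of $F\cup F'$ is the highest point of $Z$ on its line parallel to $e^j$. If $\bar g'$ were interior to $\bar F$, then $g'$ would lie in the relative interior of $F$, forcing $F'=F$. The segment $[\bar g,\bar g']$ therefore meets the boundary of $\bar F$.

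Hence some point $z$ of the relative boundary of $F$ has $\|\bar z\|_\infty\le\epsilon_N$. By Carathéodory's theorem, $z$ is a convex combination of at most $K-1$ affinely independent differences of contact points. These lie in a hyperplane missing the origin, so they are linearly independent. By (F), there is a forest with at most $K-1$ oriented edges on the slab points such that the convex hull of its differences $\bar s^n-\bar s^{n'}$ comes within $\epsilon_N$ of the origin.

Condition on the $j$th coordinates, which determine the slab points. When there are at most $M''$ of these, the number of forests is bounded. Fix one. Under the product density, its projected differences are at most $K-1$ vectors of $\mathbb R^{K-1}$ with a joint density. They are almost surely linearly independent, so their convex hull is at positive distance from the origin. The probability that this distance is at most $\epsilon_N$ therefore tends to zero. The bound on the conditional densities makes this uniform in the conditioning.

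The upper limit of the probability of non-uniqueness is thus at most $3K\eta$, and $\eta$ is arbitrary. Existence follows from Theorem 1, and $\mathcal E$ has $K!/(K-P)!$ elements up to row signs.

If $P=K$, the $K!$ local maximum points are the row permutations of any one of them, so they have equal values. A global maximum exists, because $\hat C\to-\infty$ when normalized matrices approach a singular one. Every local maximum is therefore global. $\square$

**Proof of Proposition 1.** Let $h$ be the power of two in $(N^{-1/2}/2,N^{-1/2}]$, and let $\eta>0$ be a small absolute constant. At each corner of the square, use the distances $(D_1,D_2)$ to its two sides as coordinates. Consider the event that the four squares $\{D_1,D_2\le4h\}$ contain exactly the following sample points:

- at each of the corners $(1,1)$ and $(1,0)$, one point within $\eta h$ of $(h,h)$;
- at each of the corners $(0,0)$ and $(0,1)$, two points, within $\eta h$ of $(h,2h)$ and $(2h,h)$ respectively, whose values of $D_1+D_2$ differ by at most $\eta h^2$.

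Its probability is

$$N(N-1)\cdots(N-5)\,p_1^2\,p_2^2\,\big(1-O(h^2)\big)^{N-6},$$

where $p_1$ is the probability of a prescribed single point and $p_2$ that of a prescribed ordered pair. In both cases $p_1\ge h^2/c$. In case (a), $p_2\ge h^5/c$. In case (b), $p_2\ge h^4/c$, because the relevant intervals have length $O(h^3)$ and the condition on $D_1+D_2$ is automatic. The event thus has probability at least $1/(cN)$ in case (a), and at least $1/c$ in case (b).

On this event, take $w^1=(1,1+O(\eta h))$ normal to the segment joining the pair at $(0,0)$. Take $w^2=(1,-1+O(\eta h))$ normal to the segment joining the pair at $(0,1)$. For small $\eta$, the contact points of these rows are exactly the six listed points. The face $F_1$ is then the segment with endpoints

$$(1-2h,\,1-3h)+O(\eta h)\quad\text{and}\quad(1-3h,\,1-2h)+O(\eta h).$$

The vector $g^1=r(w^1)v^1$ lies on the line through $F_1$ and is orthogonal to $w^2$. Hence $g^1_1-g^1_2=O(\eta h)$. At the endpoints this difference is $\pm h+O(\eta h)$, so $g^1$ is in the relative interior of $F_1$. By symmetry, $g^2$ is in the relative interior of $F_2$.

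A perturbation $u^i$ orthogonal to $w^i$ is parallel to $F_i$. Thus, for some $\sigma>0$,

$$r(w^i+u^i)\ge r(w^i)+g^i\cdot u^i+\sigma\|u^i\| .$$

The determinant term of $\hat C$ changes by $\sum_ig^i\cdot u^i/r(w^i)+O(\|U\|^2)$. So $\hat C$ strictly decreases for small $U\ne0$ of this form. Scale invariance completes the proof. $\square$

**Proof of Theorem 3.** We use source coordinates and again write $\xi^i$ for the tilts, which are now uniform in $Z/2$. The hypothesis means that

$$(1-\varepsilon)[-1,1]^K\subset Z\subset(1+\varepsilon)[-1,1]^K .$$

In particular $\hat\Sigma$ is positive definite. Lemma 1 applies with $Z_i=Z+\xi^i$, which contains $Z/2$. The criterion is invariant under positive row scalings, so we consider normalized $W$.

*Almost surely, all rows are facet normals.* For each linearly independent set of fewer than $K$ facet normals of $Z$, fix a basis of its orthogonal complement. This gives a finite list of vectors that does not depend on the tilt.

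Suppose that $I\ne\emptyset$ at some local maximum point, and take $i$ from Lemma 1(b). Since $W$ has full rank, some listed vector $y$ lies in $\operatorname{span}F_i$ and has $w^i\cdot y\ne0$. A multiple of $y$ then lies in the affine hull of $F_i=F+\xi^i$, where $F$ is a face of $Z$ of dimension at most $K-2$. Hence $\xi^i\in\mathbb Ry-\operatorname{aff}F$. These finitely many sets have dimension at most $K-1$, so this event is null.

*One tuple of facets.* Fix facets $G_1,\dots,G_P$ of $Z$ with linearly independent outer normals. They determine $W$ and the vectors $v^i$, independently of the tilt. By Lemma 1(a), $W$ can be a local maximum point only if $\xi^i\in\mathbb Rv^i-G_i$ for every $i$.

Write $|G|$ for the area of a facet. The cylinder $\mathbb Rv^i-G_i$ meets $Z/2$ in a set of volume at most $|G_i|\operatorname{diam}(Z/2)$. So $W$ is a local maximum point with probability at most $c_K\prod_i|G_i|$.

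*Mixing facets have small total area.* Let $n_G$ be the Euclidean unit outer normal of $G$. The sum $\sum_G|G|\,|n_G\cdot e^j|$ is twice the area of the projection of $Z$ along $e^j$. Moreover, surface area is monotone under inclusion of convex bodies. These two facts give

$$K2^K(1-\varepsilon)^{K-1}\le\sum_G|G|\le\sum_G|G|\,\|n_G\|_1\le K2^K(1+\varepsilon)^{K-1}.$$

Thus the total area is at most $c_K$, and $\sum_G|G|(\|n_G\|_1-1)\le c_K\varepsilon$.

Call $G$ *mixing* if $n_G/\|n_G\|_1$ is at $\ell_1$-distance more than $\delta$ from every $\pm e^j$. For such a facet $\|n_G\|_\infty\le(1-\delta/2)\|n_G\|_1$. Since $1\le\|n_G\|_\infty\|n_G\|_1$, it follows that $\|n_G\|_1\ge1+\delta/4$. The mixing facets therefore have total area at most $c_K\varepsilon/\delta$.

Now sum over all tuples that contain a mixing facet. Outside an event of probability $c_K\varepsilon/\delta$, every row of every normalized local maximum point is within $\delta$ of some $\pm e^j$.

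Finally, for $k\ne i$ we have $g^i\cdot(w^i\pm w^k)=r_i(w^i)\ge3/8$ and $\|g^i\|_\infty\le15/8$. Hence $\|w^i\pm w^k\|_1\ge1/5>2\delta$, and distinct rows extract distinct sources. $\square$
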